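# Selective Accuracy Follows a Moving Center of the Margin Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

A selective classifier abstains on its least confident inputs in the hope of being more accurate on the rest. Jones et al. (2021) proved that when the margin distribution is symmetric and left-log-concave, accuracy is monotone in the confidence threshold, in the direction given by the sign of the center of symmetry. They asked what causes the non-monotone curves seen on real data. In this paper, we remove the symmetry assumption. Every margin distribution with log-concave tails has a *moving center*: a single 1-Lipschitz curve that gives the direction of accuracy at every threshold, for all translations at once. The converse holds for symmetric and for light-tailed distributions, and the earlier theorem is exactly the case of a constant center. We show that log-concave densities can produce any finite set of turning points, whereas skew-normal margins and mixtures of two equal-variance Gaussians turn at most once, under explicit conditions. Finally, we determine the best and worst accuracy that log-concave margins can have at each coverage. With full-coverage error $\varepsilon<1/2$, abstention does no harm down to coverage $\varepsilon/(1-\varepsilon)$, and this constant is optimal.

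## 1 Introduction

Raising a confidence threshold is meant to trade coverage for accuracy. Jones et al. (2021) showed that on some groups the trade fails, and explained this through the distribution of the margin, the confidence signed by correctness. Their main result (their Proposition 1) concerns symmetric distributions. If such a distribution is left-log-concave, accuracy increases with the threshold when it starts above $1/2$ and decreases when it starts below. Conversely, if all translations behave this way, the distribution is left-log-concave. Their Proposition 2 allows a skew that reinforces the trend already present.

These results do not describe two of their five datasets. On Waterbirds and CheXpert-device, the worst-group margins are left-skewed, and accuracy starts above $1/2$, rises, and then falls. They left the characterization of such behavior as an open question.

In this paper, we extend their characterization to asymmetric margins, in a form that includes non-monotone curves. The center of symmetry is replaced by a curve $\gamma(\tau)$ that moves with the threshold $\tau$. Accuracy rises where $\gamma$ is positive and falls where it is negative, and translating the margins translates $\gamma$. Such a curve exists whenever both tails are log-concave, and for light-tailed distributions only then (Theorem 1).

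We then study how the center can move. Essentially every smooth curve of slope less than one in absolute value occurs for some log-concave density (Proposition 2). For skew-normal margins, we determine the shape of the accuracy curve for all parameter values. In particular, left skew together with full-coverage accuracy above $1/2$ always gives exactly one peak (Corollary 4). Lastly, we give sharp guarantees that depend only on the coverage and the full-coverage error (Proposition 7).

## 2 Related work

**Selective classification.** The trade-off between errors and abstentions was studied by Chow (1970) and El-Yaniv and Wiener (2010). The closest work to ours is Jones et al. (2021), whose framework and derivative formula we use. Lee et al. (2021) use the sufficiency criterion to ensure that abstention benefits every group. Gu et al. (2026) show that accuracy is monotone when the confidence has a larger hazard rate on errors than on correct predictions. Doku (2026) shows that monotonicity is equivalent to the absence of confidence intervals that are more accurate than everything above them. These two criteria test one given curve, threshold by threshold. We identify the shapes of margin distribution under which one function controls a whole family of curves, including their turning points.

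**Shape constraints and skewness.** Dümbgen et al. (2017) call a CDF $F$ bi-log-concave if $F$ and $1-F$ are both log-concave. This holds whenever the density is log-concave (Bagnoli and Bergstrom, 2005). Asymmetry has been measured by pairing points of equal tail probability (Doksum, 1975) or equal density (Boshnakov, 2007; Critchley and Jones, 2008). Our construction is in the same spirit, and pairs points of equal hazard rate. To count turning points in specific families, we use the argument behind the hazard-shape criterion of Glaser (1980) and the l'Hospital-type rules of Pinelis (2006).

## 3 Setup

A selective classifier predicts when its confidence is at least $\tau\ge0$. Its margin $X$ equals the confidence if the prediction is correct and minus the confidence if not. Throughout, "increasing" and "decreasing" are meant in the weak sense.

**Margin distributions.** Let $F$ be the CDF of $X$, and let $S=1-F$. We assume that $F$ is continuous on $\mathbb R$ and differentiable on the interval $J=(l,u)=\{0<F<1\}$, with $f=F'$. On $J$, the reversed hazard rate $r$ and the hazard rate $h$ are
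$$r=\frac fF,\qquad h=\frac fS,\qquad\text{so that}\qquad r-h=\frac{f\,(1-2F)}{FS}.\tag{1}$$
We call $F$ *light-tailed* if $\mathbb E e^{s|X|}<\infty$ for every $s$. Bounded margins and finite Gaussian mixtures are examples. A distribution symmetric about $\mu$ is *left-log-concave* if $F$ is log-concave on $(-\infty,\mu]$.

**Metrics.** Let $F_d(x)=F(x-d)$ be the CDF of $X+d$. Translations model groups that differ by a shift in margin. On a group with a single binary label, they also describe the effect of a logit offset.

At threshold $\tau$, the classifier with margin $X+d$ abstains when $X$ falls in the *window*
$$[a,b]=[-d-\tau,\,-d+\tau].$$
It is correct on a fraction $C=S(b)$ of all inputs and incorrect on a fraction $I=F(a)$. Its coverage is $\kappa=C+I$ and its accuracy is $A_{F_d}(\tau)=C/\kappa$.

We call $(d,\tau)$ an *operating point* if $C,I>0$, or equivalently if $[a,b]\subset J$. Once $C$ or $I$ vanishes, accuracy stays at $0$ or $1$ for as long as it is defined, so only operating points matter. At an operating point, differentiating $\log(C/I)$ in $\tau$ gives
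$$A_{F_d}'(\tau)=A_{F_d}(\tau)\bigl(1-A_{F_d}(\tau)\bigr)\,D(a,b),\qquad D(a,b)=r(a)-h(b).\tag{2}$$
This is the computation in Lemma 2 of Jones et al. (2021).

## 4 Analysis: Margin distributions without symmetry

We first identify the distributions for which one curve determines the sign of (2), and then ask which curves occur. The proofs for this section are in Appendix A.

### 4.1 Tail-log-concave margin distributions

**Definition 1 (Tail-log-concave distributions).** $F$ is *tail-log-concave* if $\log F$ is concave on $\{0<F\le1/2\}$ and $\log S$ is concave on $\{0<S\le1/2\}$. It is *strictly* tail-log-concave if both are strictly concave.

For symmetric distributions, this is the same as left-log-concavity. The class also contains every bi-log-concave distribution, and hence every log-concave density, however skewed.

**Definition 2 (Moving center).** A 1-Lipschitz function $\gamma:[0,\infty)\to\mathbb R$ is a *moving center* of $F$ if, at every operating point,
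$$\gamma(\tau)+d\ge0\ \Longrightarrow\ A_{F_d}'(\tau)\ge0,\qquad\quad \gamma(\tau)+d\le0\ \Longrightarrow\ A_{F_d}'(\tau)\le0 .$$

If $F$ has a moving center, then full-coverage accuracy still decides whether further abstention helps. The cutoff $1/2$ is replaced by $S(\gamma(\tau))$: translations that start above it are increasing at $\tau$, and those that start below it are decreasing.

We also consider a property that makes no reference to a curve. Say that $(d',\tau')$ *dominates* $(d,\tau)$ if their windows satisfy $a'\le a$ and $b'\le b$. The dominating point keeps every correct prediction of the other and makes no new errors.

**Definition 3 (Order preservation).** $F$ is *order-preserving* if $\operatorname{sgn}A_{F_{d'}}'(\tau')\ge\operatorname{sgn}A_{F_d}'(\tau)$ whenever the operating point $(d',\tau')$ dominates the operating point $(d,\tau)$.

In other words, if further abstention helps one group, it also helps every translated group that is already better off.

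**Theorem 1 (Tail-log-concavity and the moving center).**

**(a)** *If $F$ is tail-log-concave, then it is order-preserving and has a moving center $\gamma$. The value $\gamma(0)$ is a median, and whenever $2\tau<u-l$,*
$$r(\gamma(\tau)-\tau)=h(\gamma(\tau)+\tau).\tag{3}$$
*If $F$ is strictly tail-log-concave, then at every operating point*
$$\operatorname{sgn}A_{F_d}'(\tau)=\operatorname{sgn}\bigl(\gamma(\tau)+d\bigr).\tag{4}$$

**(b)** *Conversely, let $F$ be symmetric or light-tailed. If $F$ has a moving center, or if $F$ is order-preserving, then $F$ is tail-log-concave.*

**(c)** *An arbitrary $F$ has a constant moving center if and only if it is symmetric and left-log-concave. In that case, the center of symmetry is such a constant.*

Part (c) contains both directions of Proposition 1 of Jones et al. (2021). For their converse, note that if $F$ is symmetric about $\mu$ and accuracy increases whenever $\mu+d\ge0$, then by reflection it decreases whenever $\mu+d\le0$. Part (c) also derives symmetry instead of assuming it, so the center of an asymmetric distribution has to move. The extra hypothesis in (b) cannot simply be dropped (Appendix A.2).

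### 4.2 Log-concave margin distributions

Equation (4) answers the question of Jones et al. (2021) for strictly tail-log-concave margins: accuracy turns exactly where the moving center changes sign. One might expect a log-concave density to allow only a few such changes. In fact, it allows any number of them, at any positions.

**Proposition 2 (Log-concave densities realize every smooth moving center).** *Let $\gamma\in C^2([0,\infty))$ satisfy $|\gamma'|<1$ and $\tau-|\gamma(\tau)|\to\infty$. Then there is a positive log-concave density on $\mathbb R$ for which (4) holds for all $d\in\mathbb R$ and $\tau\ge0$. If $\gamma(0)>0$, the density can be chosen so that $A_F(0)$ is any prescribed number in $(1/2,1)$.*

For example, given $0<t_1<\dots<t_n$, take $\gamma(\tau)=\delta e^{-\tau}\prod_i(t_i-\tau)$ with $\delta>0$ small. This gives a log-concave density with 99% full-coverage accuracy whose accuracy turns exactly at $t_1,\dots,t_n$. Taking $\gamma(\tau)=\frac12\cos\tau$ gives infinitely many turns.

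## 5 Analysis: Skewed and mixed margin distributions

By Proposition 2, bounding the number of turns takes more than log-concavity. We now give conditions that allow at most one. The proofs for this section are in Appendix B.

**Definition 4 (Valley and peak types).** An accuracy curve $A$ has *valley type* if $A(\tau)\to1$ as $\tau\to\infty$ and the following hold:

- If $A(0)\ge1/2$, then $A'>0$ on $(0,\infty)$.
- If $A(0)<1/2$, then for some $\tau^*>0$ we have $A'<0$ on $[0,\tau^*)$ and $A'>0$ on $(\tau^*,\infty)$.

It has *peak type* if $1-A$ has valley type.

A curve of peak type that starts above $1/2$ therefore rises to a single maximum and then falls to $0$.

**Proposition 3 (Curvature of the score determines the type).** *Let $f$ be positive and differentiable on $\mathbb R$. If $(\log f)'$ is strictly convex, then $A_F$ has valley type. If it is strictly concave, then $A_F$ has peak type.*

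Let $\varphi$ and $\Phi$ denote the standard normal density and CDF.

**Corollary 4 (Classification of skew-normal margins).** *Let $f(x)=\frac2\sigma\varphi(z)\Phi(\alpha z)$ with $z=(x-\mu)/\sigma$. Then $A_F$ has valley type if $\alpha>0$ and peak type if $\alpha<0$. If $A_F$ peaks at $\tau^*>0$ and $d>0$, then $A_{F_d}$ peaks no earlier than $\tau^*+d$.*

For $\alpha>0$, the results of Jones et al. (2021) give monotonicity when $\mu\ge0$, which means $A_F(0)\ge\frac12+\frac1\pi\arctan\alpha$. This requirement tends to $1$ as the skew grows. Corollary 4 lowers it to $1/2$, which is necessary and sufficient. For $\alpha<0$ and $A_F(0)>1/2$, which their results do not cover, the corollary gives the rise and fall that they observed. Among translated groups, the worst group peaks first.

Right skew preserves the cutoff $1/2$ under weaker assumptions as well. The next result uses Doksum's (1975) notion of strong right skewness.

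**Proposition 5 (Right skew can replace symmetry).** *Suppose that $f>0$ on $J$, that $\log F$ is concave on $\{0<F\le1/2\}$, and that $F^{-1}(p)+F^{-1}(1-p)$ is decreasing in $p\in(0,1/2]$. If $A_F(0)\ge1/2$, then $A_F$ is increasing.*

Symmetry is the case in which the sum of quantiles is constant. The proposition also allows heavy right tails, such as that of a shifted log-normal distribution.

Asymmetry also arises when groups of unequal size are pooled. Lemma 1 of Jones et al. (2021) treats two Gaussian groups of equal weight. We allow arbitrary weights.

**Proposition 6 (Mixtures of two Gaussian groups).** *Let $F$ be a mixture, with any positive weights, of $\mathcal N(\mu_1,\sigma^2)$ and $\mathcal N(\mu_2,\sigma^2)$, where $\mu_1<\mu_2$. Let $A_1$ and $A_2$ be the full-coverage accuracies of the two groups. Then $A_F$ has valley type if $A_1+A_2>1$ and peak type if $A_1+A_2<1$.*

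The type does not depend on the weights. A minority whose error exceeds the majority's accuracy eventually drives even the average accuracy to $0$, however small that minority is.

## 6 Analysis: Guarantees in terms of coverage

Although log-concave margins can turn at any threshold, they cannot turn at high coverage when the error is small. Define
$$U(\varepsilon,\kappa)=\min\Bigl\{\kappa,\ \tfrac12\Bigl(\sqrt{(1-\kappa)^2+4\varepsilon^2}-(1-\kappa)\Bigr)\Bigr\}.$$
The proofs for this section are in Appendix C.

**Proposition 7 (Sharp bounds on the accuracy-coverage curve).** *Let $F$ be bi-log-concave with full-coverage error $\varepsilon=F(0)\in(0,1)$. At every threshold with coverage $\kappa>0$,*
$$1-\frac{U(\varepsilon,\kappa)}{\kappa}\ \le\ A_F(\tau)\ \le\ \frac{U(1-\varepsilon,\kappa)}{\kappa}.$$
*Each bound is attained, at all coverages simultaneously, by a log-concave density. Moreover, if $\varepsilon<1/2$, then:*

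1. *Accuracy is increasing in $\tau$ as long as $\kappa\ge\frac12+2\varepsilon^2$.*
2. *Accuracy is at least its full-coverage value as long as $\kappa\ge\varepsilon/(1-\varepsilon)$.*

*Neither constant can be lowered, even for log-concave densities.*

For example, a group with log-concave margins and 90% accuracy improves monotonically down to 52% coverage. It is no worse off than at full coverage down to coverage $1/9$.

These bounds let us compare groups whose margin distributions have unrelated shapes. Let $\mathrm{AURC}(F)=\int_0^1(1-A_F)\,d\kappa$ be the selective error of a group, averaged over its own coverage.

**Corollary 8 (Error ratios are squared, up to a logarithm).** *Let $F_1$ be any margin distribution, with error $\varepsilon_1$. Let $F_2$ be bi-log-concave, with error $\varepsilon_2\in(0,1/2]$. Then*
$$\frac{\mathrm{AURC}(F_1)}{\mathrm{AURC}(F_2)}\ \ge\ \frac{(\varepsilon_1/\varepsilon_2)^2}{6\,\bigl(1+\log(1/\varepsilon_2)\bigr)}.$$

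A sufficiently large disparity is thus magnified even when each group has its own threshold and their coverages are equalized.

## 7 Discussion

We have shown that the link between log-concave tails and the direction of selective accuracy does not depend on symmetry. The role of symmetry is to hold the center still. Without it, accuracy can turn arbitrarily often, although natural skewed families turn at most once and log-concavity limits the harm at moderate coverage.

Two limitations remain. The converse in Theorem 1 does not cover asymmetric distributions with an exponential or heavier tail. Also, all of our results concern population distributions. Corollary 4 matches the qualitative behavior reported on Waterbirds and CheXpert-device, but we have not fitted it to those data. Estimating the moving center from a sample is a natural next step.

## A Proofs: Margin distributions without symmetry

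We identify an operating point with its window $[a,b]\subset J$, which has midpoint $c=-d$ and half-width $\tau$. By (2), the sign of the derivative of accuracy is the sign of $D(a,b)$. We use two observations throughout.

- **Reflection.** Replacing $X$ by $-X$ exchanges the roles of $r$ and $h$, maps $[a,b]$ to $[-b,-a]$, and changes the sign of $D$.
- **Choice of median.** If the medians form a nondegenerate interval, then $r=h=0$ on it. So for any fixed median $m$, $F$ is tail-log-concave if and only if $r$ is decreasing on $(l,m]$ and $h$ is increasing on $[m,u)$. For symmetric $F$, this is equivalent to left-log-concavity.

### A.1 Tail-log-concavity is sufficient

**Lemma 1 (Windows on one side of the median).** *Let $F$ be tail-log-concave and let $[a,b]\subset J$. If $F(b)\le1/2$, then $D(a,b)\ge0$, strictly if $F(b)<1/2$. If $F(a)\ge1/2$, then $D(a,b)\le0$, strictly if $F(a)>1/2$.*

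*Proof.* If $F(b)\le1/2$, then $D(a,b)\ge r(b)-h(b)\ge0$ by (1). If $F(b)<1/2$, then $f(b)>0$, since otherwise $r$ would vanish from $b$ up to a median and $F$ could not reach $1/2$. The last inequality is then strict. The other claims follow by reflection. ∎

*Proof of Theorem 1(a).*

**Order preservation.** Let $[a',b']$ dominate $[a,b]$, and suppose that $D(a,b)>0$. Lemma 1 gives $F(a)<1/2$, so $r(a')\ge r(a)$. If $F(b')<1/2$, then $D(a',b')>0$ by Lemma 1. Otherwise $h(b')\le h(b)$, so $D(a',b')\ge D(a,b)>0$. By reflection, $D(a',b')<0$ implies $D(a,b)<0$. These two implications together give Definition 3.

**Construction of $\gamma$.** Fix a median $m$, and note that $r(m)=h(m)$. Let $\rho=r$ on $(l,m]$, $\rho=h$ on $[m,u)$, and $\rho=+\infty$ outside $J$. Then $\rho$ is decreasing on $(-\infty,m]$ and increasing on $[m,\infty)$.

The map $\rho:\mathbb R\to[0,\infty]$ is continuous. On each half of $J$ it is a monotone derivative, so it has no jumps by Darboux's theorem. If $l$ is finite, then $\log F\to-\infty$ at $l$, which forces the monotone function $r$ to tend to $\infty$ there. The same holds at $u$.

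Define
$$\gamma(\tau)=\max\{c\in[m-\tau,m+\tau]:\ \rho(c-\tau)\ge\rho(c+\tau)\}.$$
The set is closed and contains $m-\tau$, so the maximum exists, and $\gamma(0)=m$. We have
$$\rho(\gamma(\tau)-\tau)=\rho(\gamma(\tau)+\tau).\tag{5}$$
If $\gamma(\tau)<m+\tau$, this follows from maximality and continuity. If $\gamma(\tau)=m+\tau$, it follows from $\rho(m)\le\rho(m+2\tau)$.

When $2\tau<u-l$, at least one of the two points in (5) lies in $J$. The common value is then finite, so both points lie in $J$. This proves (3).

**Lipschitz property.** Given $\tau,\tau'\ge0$, put $c=\gamma(\tau)$ and $c'=c-|\tau-\tau'|$. Since $\tau$ and $\tau'$ can be exchanged, it suffices to show that $\gamma(\tau')\ge c'$. This is clear if $c'\le m-\tau'$. Otherwise,
$$c'-\tau'\le c-\tau\le m<c'+\tau'\le c+\tau .$$
Then $c'\in[m-\tau',m+\tau']$ and
$$\rho(c'-\tau')\ge\rho(c-\tau)=\rho(c+\tau)\ge\rho(c'+\tau'),$$
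so $\gamma(\tau')\ge c'$.

**Direction of accuracy.** Let $[a,b]\subset J$ have half-width $\tau$ and midpoint $c\le\gamma(\tau)$. If $b<m$, then $D(a,b)\ge0$ by Lemma 1. If $b\ge m$, then $a\le\gamma(\tau)-\tau\le m\le b\le\gamma(\tau)+\tau$, so
$$r(a)\ge\rho(\gamma(\tau)-\tau)=\rho(\gamma(\tau)+\tau)\ge h(b).\tag{6}$$
The case $c\ge\gamma(\tau)$ follows from Lemma 1 and (5) in the same way. Hence $\gamma$ is a moving center.

Finally, suppose that $F$ is strictly tail-log-concave. Then the median is unique and $\rho$ is strictly monotone on each half of $J$. If $c<\gamma(\tau)$, then either $b<m$ and Lemma 1 is strict, or the first inequality in (6) is strict. The case $c>\gamma(\tau)$ is analogous, and $D=0$ when $c=\gamma(\tau)$. This proves (4). ∎

### A.2 Tail-log-concavity is necessary

Call a window $[a,b]\subset J$ *balanced* if $D(a',b)\ge0$ for all $a'\in(l,a]$ and $D(a,b')\le0$ for all $b'\in[b,u)$.

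**Lemma 2 (Balanced windows).** *Let $m$ be a median. Suppose that every point of $(l,m]$ is the left end of a balanced window, and every point of $[m,u)$ is the right end of one. Then $F$ is tail-log-concave.*

*Proof.* A balanced window has $r(a)=h(b)$. Hence $r(a')\ge h(b)=r(a)$ for all $a'\in(l,a]$, and likewise $h(b')\ge h(b)$ for all $b'\in[b,u)$. ∎

**Lemma 3 (Light tails).** *If $F$ is light-tailed with median $m$, then $r$ is unbounded on $(l,m]$ and $h$ is unbounded on $[m,u)$.*

*Proof.* If $h\le K$ on $[m,u)$ for some $K>0$, then $S(x)\ge\frac12e^{-K(x-m)}$ there. This forces $u=\infty$ and $\mathbb Ee^{KX}=\infty$. The claim for $r$ follows by reflection. ∎

**Lemma 4 (Windows along a moving center).** *If $\gamma$ is a moving center, then $\gamma(0)$ is a median, and every window $[\gamma(\tau)-\tau,\gamma(\tau)+\tau]$ contained in $J$ is balanced.*

*Proof.* Suppose that $F(\gamma(0))>1/2$. By the mean value theorem, some $c<\gamma(0)$ in $J$ has $F(c)>1/2$ and $f(c)>0$. Then $D(c,c)<0$ by (1), which contradicts Definition 2. The case $F(\gamma(0))<1/2$ is excluded in the same way.

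Now let $[a,b]$ be the window in the statement, and let $a'=a-2\delta\in J$ with $\delta\ge0$. The window $[a',b]$ has half-width $\tau+\delta$ and midpoint $\gamma(\tau)-\delta\le\gamma(\tau+\delta)$. Hence $D(a',b)\ge0$. The condition on $b'$ is analogous. ∎

*Proof of Theorem 1(b) and (c).* First suppose that $F$ has a moving center $\gamma$, and put $m=\gamma(0)$. The continuous functions $a(\tau)=\gamma(\tau)-\tau$ and $b(\tau)=\gamma(\tau)+\tau$ start at $m$ and are decreasing and increasing, respectively. Let $T\in(0,\infty]$ be the supremum of the $\tau$ for which both lie in $J$.

As $\tau\uparrow T$, we have $a(\tau)\to l$ or $b(\tau)\to u$. This follows from continuity if $T<\infty$, and from $b(\tau)-a(\tau)=2\tau$ if $T=\infty$. If both limits hold, then $F$ is tail-log-concave by Lemmas 2 and 4.

**Light tails.** Suppose that $b(\tau)\to u$ but $a(\tau)\to a_\infty>l$. Since the windows are balanced, $r(a_\infty)\ge h(b(\tau))$ for all $\tau<T$. This contradicts Lemma 3. The opposite case follows by reflection, so both limits hold.

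**Constant center.** Suppose that $\gamma\equiv m$, with no assumption on the tails. Then $r(m-\tau)=h(m+\tau)$ on $[0,T)$. The functions $\log F(m-\tau)$ and $\log S(m+\tau)$ have the same derivative and the same initial value, so they are equal on $[0,T)$. One of them tends to $-\infty$ as $\tau\uparrow T$, and hence both do. Therefore $F$ is symmetric about $m$ and both limits hold. This proves the "only if" part of (c).

**Symmetric distributions.** Suppose that $F$ is symmetric about $\mu$. We claim that the constant $\mu$ is also a moving center. Symmetry gives $D(2\mu-b,2\mu-a)=-D(a,b)$. Take a window with midpoint $c\le\mu$. If $c\le\gamma(\tau)$, then $D(a,b)\ge0$. Otherwise, the mirrored window has midpoint $2\mu-c\ge c>\gamma(\tau)$, which again gives $D(a,b)\ge0$. Mirroring then gives $D\le0$ for $c\ge\mu$.

The claim reduces the symmetric case to the constant case. Combined with part (a), it also proves the rest of (c).

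**Order preservation.** Now suppose instead that $F$ is order-preserving. Then every window with $D=0$ is balanced. If $F$ is symmetric about $\mu$, we apply Lemma 2 to the windows $[a,2\mu-a]$.

If $F$ is light-tailed, fix a median $m$ and a point $a\in(l,m]$. Since $D(m,m)=0$, order preservation gives $r(a)\ge h(m)$. The function $h$ is a derivative and is unbounded on $[m,u)$, so Darboux's theorem gives $b\in[m,u)$ with $h(b)=r(a)$. Thus $a$ is the left end of a balanced window. Right ends follow by reflection, and Lemma 2 completes the proof. ∎

**Remark (The hypothesis in (b) cannot be dropped).** Choose a continuous, non-monotone function $r:(-\infty,0]\to[1,3]$ that equals $1$ on $[-\log2,0]$. Set $F(x)=\frac12\exp(-\int_x^0r)$ for $x\le0$ and $S(x)=\frac12e^{-x}$ for $x\ge0$. Then $h\le1$ everywhere, because $h=rF/S$ and $F/S\le1/3$ for $x\le-\log2$. It follows that $D(a,b)\ge0$ when $a\le0$. When $a\ge0$, we have $r(a)\le1=h(b)$. So $\gamma(\tau)=\tau$ is a moving center, although $F$ is not tail-log-concave.

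### A.3 Log-concave densities realize every smooth moving center

*Proof of Proposition 2.* Put $m=\gamma(0)$ and $q=|\gamma''|/(1-|\gamma'|)$. For a parameter $s>0$, define
$$w(\tau)=s\,(1-|\gamma'(0)|)\exp\Bigl(-\int_0^\tau q\Bigr),\qquad \lambda(\tau)=s\exp\Bigl(\int_0^\tau w\Bigr).$$
The maps $\tau\mapsto\gamma(\tau)+\tau$ and $\tau\mapsto\gamma(\tau)-\tau$ have nonvanishing derivatives and are bijections onto $[m,\infty)$ and $(-\infty,m]$. We can therefore define a continuous function $\rho\ge s$ on $\mathbb R$ by $\rho(\gamma(\tau)\pm\tau)=\lambda(\tau)$. Set
$$F(x)=\tfrac12\exp\Bigl(-\int_x^m\rho\Bigr)\quad(x\le m),\qquad S(x)=\tfrac12\exp\Bigl(-\int_m^x\rho\Bigr)\quad(x\ge m).$$

This distribution has a positive continuous density, with $r=\rho$ to the left of $m$ and $h=\rho$ to the right. Since $\lambda$ is strictly increasing, $F$ is strictly tail-log-concave. Since $D(\gamma(\tau)-\tau,\gamma(\tau)+\tau)=0$, equation (4) shows that the moving center from Theorem 1(a) is the prescribed $\gamma$.

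We next check that $f$ is log-concave. For $\tau>0$, the chain rule gives
$$(\log f)'(\gamma(\tau)\pm\tau)=\pm B_\pm(\tau),\qquad B_\pm=\frac{w}{1\pm\gamma'}-\lambda .$$
The logarithmic derivative of $w/(1\pm\gamma')$ is $-q\mp\gamma''/(1\pm\gamma')\le0$, so both $B_\pm$ are decreasing. Also $B_\pm(0)\le s-s=0$. Hence $(\log f)'$ is nonnegative and decreasing on $(-\infty,m)$, and nonpositive and decreasing on $(m,\infty)$. Since $\log f$ is continuous, it is concave.

Finally, if $m>0$, then $A_F(0)=1-\frac12\exp(-\int_0^m\rho)$. This integral involves $\lambda$ only on a compact interval that does not depend on $s$. It is continuous in $s$, tends to $0$ as $s\to0$, and tends to $\infty$ as $s\to\infty$. So $A_F(0)$ takes every value in $(1/2,1)$. ∎

## B Proofs: Skewed and mixed margin distributions

### B.1 From the density ratio to the accuracy curve

The following lemma is an instance of the l'Hospital-type rules for monotonicity (Pinelis, 2006). We include its short proof.

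**Lemma 5 (Condition for valley type).** *Let $f$ be positive and $C^1$ on $\mathbb R$, and let $L(\tau)=f(\tau)/f(-\tau)$. Suppose that $L(\tau)\to\infty$, and that for some $t_0\ge0$ we have $L'<0$ on $(0,t_0)$ and $L'>0$ on $(t_0,\infty)$. Then $A_F$ has valley type.*

*Proof.* By (2), $A_F'(\tau)$ has the sign of
$$W(\tau)=S(\tau)-L(\tau)F(-\tau)=\int_\tau^\infty\bigl(L(t)-L(\tau)\bigr)f(-t)\,dt .$$
The integral shows that $W>0$ on $[t_0,\infty)$. Since $W'(\tau)=-L'(\tau)F(-\tau)$, the function $W$ is strictly increasing on $[0,t_0]$. Together with $W(0)=2A_F(0)-1$, this gives the two sign patterns in Definition 4. For $\tau\ge t_0$ we have $S(\tau)/F(-\tau)>L(\tau)$, so $A_F(\tau)\to1$. ∎

Reflection replaces $A_F$ by $1-A_F$, so each statement about peak type follows from the corresponding statement about valley type.

### B.2 Skewed margin distributions

*Proof of Proposition 3.* Let $g=(\log f)'$ be strictly convex, and hence continuous. The function $(\log L)'(\tau)=g(\tau)+g(-\tau)$ is even and strictly convex. It is therefore strictly increasing on $[0,\infty)$ and tends to $\infty$, so Lemma 5 applies. Reflection replaces $g(x)$ by $-g(-x)$, which gives the concave case. ∎

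*Proof of Corollary 4.* Sampford (1953) proved that $\nu=\varphi/(1-\Phi)$ satisfies $\nu''>0$ on all of $\mathbb R$. We have
$$\sigma\,(\log f)'(x)=-z+\alpha\,\nu(-\alpha z).$$
The second derivative of the right side in $z$ is $\alpha^3\nu''(-\alpha z)$, which has the sign of $\alpha$. Proposition 3 now gives the types.

For the last claim, $f$ is a product of log-concave functions, so $F$ is order-preserving by Theorem 1(a). The point $(d,\tau^*+d)$ dominates $(0,\tau^*)$, and $A_F'(\tau^*)=0$. Hence $A_{F_d}'(\tau^*+d)\ge0$. Since $A_{F_d}$ also has peak type, its peak is at $\tau^*+d$ or later. ∎

*Proof of Proposition 5.* The median $m$ is unique, and $A_F(0)\ge1/2$ gives $m\ge0$. Consider an operating point $(0,\tau)$. If $\tau\le m$, then $r(-\tau)\ge r(\tau)\ge h(\tau)$ by (1).

If $\tau>m$, put $p=S(\tau)<1/2$ and $x=F^{-1}(p)$. Comparing the sum of quantiles at $p$ and at $1/2$ gives $x+\tau\ge2m\ge0$, so $-\tau\le x<m$. Differentiating the sum at $p$ gives $1/f(x)\le1/f(\tau)$. Therefore
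$$r(-\tau)\ge r(x)=f(x)/p\ge f(\tau)/p=h(\tau).$$
In both cases, $A_F'(\tau)\ge0$ by (2). ∎

### B.3 Mixtures of two Gaussian groups

*Proof of Proposition 6.* By scaling, we can take $\sigma=1$. Since $A_i=\Phi(\mu_i)$, the sign of $A_1+A_2-1$ is the sign of $\mu_1+\mu_2$. By reflection, we can assume that $\mu_1+\mu_2>0$.

Let $p_i$ be the weights, and set $w_i=p_ie^{-\mu_i^2/2}$ and $M(\tau)=w_1e^{\mu_1\tau}+w_2e^{\mu_2\tau}$. Then $L(\tau)=M(\tau)/M(-\tau)$, and
$$\tfrac12M(-\tau)^2L'(\tau)=w_1^2\mu_1+w_2^2\mu_2+w_1w_2(\mu_1+\mu_2)\cosh\bigl((\mu_2-\mu_1)\tau\bigr).$$
The right side is strictly increasing on $[0,\infty)$ and tends to $\infty$. Also $L(\tau)\sim(w_2/w_1)e^{(\mu_1+\mu_2)\tau}\to\infty$. So Lemma 5 applies. ∎

## C Proofs: Guarantees in terms of coverage

### C.1 Sharp bounds on the accuracy-coverage curve

*Proof of Proposition 7.* Write $I=F(-\tau)$, so that $F(\tau)=1-\kappa+I$. Log-concavity of $F$ gives $F(-\tau)F(\tau)\le F(0)^2$, that is,
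$$I\,(1-\kappa+I)\le\varepsilon^2.\tag{7}$$
Together with $I\le\kappa$, this gives $I\le U(\varepsilon,\kappa)$, which is the lower bound.

Let $F_*(x)=\min\{1,\varepsilon e^x\}$, which has a log-concave density and error $\varepsilon$. For $F_*$, equality holds in (7) while $\varepsilon e^\tau\le1$, and $I=\kappa$ afterwards. So $I=U(\varepsilon,\kappa)$ at every coverage. Applying these statements to $-X$, whose error is $1-\varepsilon$, gives the upper bound and shows that it is attained.

Now let $\varepsilon<1/2$, and let $m>0$ be the largest median. By Lemma 1, accuracy is increasing on $[0,m]$. Since $F(-m)\le\varepsilon^2/F(m)=2\varepsilon^2$, every $\tau>m$ has coverage less than $\frac12+2\varepsilon^2$. This proves claim 1.

For $F_*$, the coverage at $m$ is exactly $\frac12+2\varepsilon^2$, and $r(-\tau)=1<h(\tau)$ for $m<\tau<\log(1/\varepsilon)$. So accuracy decreases strictly as soon as coverage falls below this value.

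For claim 2, the left side of (7) is strictly increasing in $I\ge0$, and
$$\varepsilon\kappa\,(1-\kappa+\varepsilon\kappa)-\varepsilon^2=\varepsilon\,(1-\kappa)\bigl((1-\varepsilon)\kappa-\varepsilon\bigr).$$
If $\kappa\ge\varepsilon/(1-\varepsilon)$, this is nonnegative, so $I\le\varepsilon\kappa$ and $A_F(\tau)\ge1-\varepsilon$. If $0<\kappa<\varepsilon/(1-\varepsilon)$, it is negative, so $U(\varepsilon,\kappa)>\varepsilon\kappa$ and $F_*$ has accuracy below $1-\varepsilon$. ∎

### C.2 Error ratios are squared, up to a logarithm

*Proof of Corollary 8.* For $F_1$, we compare with a perfect ranking, as in Geifman et al. (2019). Since $C\le1-\varepsilon_1$, we have $I/\kappa\ge I\ge\max\{0,\kappa-1+\varepsilon_1\}$. Integrating gives $\mathrm{AURC}(F_1)\ge\varepsilon_1^2/2$.

For $F_2$, write $\varepsilon=\varepsilon_2$. We have $I\le\kappa$ and $I\le\varepsilon$, and (7) gives $I\le\varepsilon^2/(1-\kappa)$. Therefore
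$$\mathrm{AURC}(F_2)\le\int_0^{\varepsilon^2}d\kappa+\int_{\varepsilon^2}^{1-\varepsilon}\frac{\varepsilon^2\,d\kappa}{\kappa(1-\kappa)}+\int_{1-\varepsilon}^1\frac{\varepsilon\,d\kappa}{\kappa}\le\varepsilon^2+3\varepsilon^2\log\frac1\varepsilon+2\varepsilon^2 .$$
Dividing the two bounds completes the proof. ∎
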